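# Sharp Gain–Memory Limits of Finite-Time Tracking for Integrator Chains with Nonlinearly Periodic Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This brief determines, up to constant factors, the smallest worst-case tracking error attainable with $N\ge2$ controller states and incremental gain $K\ge K_0$. The plant is an integrator chain with an unknown matched term $F(\eta,p(t))$. Here $F$ and finitely many of its derivatives are bounded, and $p$ is continuous with known period and unrestricted range. References have bounded derivatives and are not previewed. Controllers may be nonlinear and time-varying, provided that the closed loop depends continuously on the plant. Gain and error are constrained only after a common finite settling time. First, the optimal error is shown to have order $1/(K+N)$. Then, when $F$ does not depend on the state, it is shown to have order $1/(N+KN/\ln N)$. Both orders are attained from all initial states. Finally, for large $N$, the second order is shown to force exponential sensitivity to aperiodic perturbations.

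## I. Introduction

The error caused by a periodic disturbance can be reduced by raising the feedback gain or by storing more information about the disturbance. Adaptive learning control stores Fourier coefficients [2], [3]. For periodic parameters that enter an unknown function nonlinearly, Chen [4] placed a Fourier series inside a neural network. Wang, Li and He [1] combined that estimator with composite learning, switching and finite-time backstepping, with the aim of reaching a small residual set from every initial state. They do not ask how small this set can be for a given gain and number of weights.

The closest results come from output regulation. For smooth periodic minimum-phase plants, Astolfi, Praly and Marconi [5] obtain a peak error $O(1/\sigma)$ with gain $\sigma$, and an $L^2$ error $O(1/n_o)$ with $n_o$ oscillators. Bin, Astolfi and Marconi [6] show that smooth finite-dimensional regulators cannot in general achieve zero error robustly. Two issues remain: i) these results give no quantitative lower bound valid for all architectures; ii) they do not show how gain and memory combine, or whether nonlinearly periodic disturbances are harder than additive ones.

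This brief settles both issues for the class in Section II. The contributions are as follows.

1. For nonlinearly periodic disturbances, the optimal error has order $1/(K+N)$. No network structure or learning law within the class improves this order.
2. For additive periodic disturbances, it has order $1/(N+KN/\ln N)$. At $K=N$ the two orders are $1/N$ and $(\ln N)/N^2$.
3. Lower bounds are also obtained for bounded periodic parameters, aperiodic perturbations and unmatched disturbances.

The first lower bound builds on Gromov's convex partitions [7], in Klartag's form [8]. The main new step is Lemma 3. The second uses the Borsuk–Ulam argument of nonlinear width theory [9]. The unstable recursion that attains it is related in spirit to Schalkwijk–Kailath coding [10] and stable inversion [11].

*Notation:* $\|\cdot\|$ is the maximum norm, which also defines distances unless stated otherwise. The positive constants $c,C$ depend only on the data $n,q,r,T$ below and may change between lines. The relation $a\asymp b$ means $cb\le a\le Cb$. The prefix $\Delta$ denotes the difference between two closed-loop runs.

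## II. Problem Formulation and Lemmas

### A. Problem Formulation

Fix integers $n,q\ge1$ and $r\ge2n+2$, and a period $T>0$. Consider

$$
\dot\eta_i=\eta_{i+1}\quad(i<n),\qquad \dot\eta_n=F(\eta,p(t))+u,\qquad y=\eta_1. \tag{1}
$$

Write $f(\eta,t)=F(\eta,p(t))$, $\bar y_d=(y_d,\dots,y_d^{(n-1)})$ and $\xi=\eta-\bar y_d$.

*Assumption 1:* The unknown function $F:\mathbb R^{n+q}\to\mathbb R$ is smooth, and its partial derivatives of orders $0,\dots,r$ are bounded by $1$. The unknown signal $p$ is continuous and $T$-periodic.

*Assumption 2:* The reference $y_d$ is smooth, with $|y_d^{(i)}|\le1$ for $0\le i\le n$.

Let $\mathcal N$ be this class of plants, and let $\mathcal A$ be the subclass in which $F$ does not depend on $\eta$. Taking $F=\sin p_1$ shows that $\mathcal A$ produces every continuous $T$-periodic disturbance $d(t)$ with $|d|\le1$. Both classes lie within the strict-feedback class of [1]. As in [1], no bound on the range of $p$ is given.

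A *controller of order $N$* is a deterministic causal system with state $z\in\mathbb R^N$ and a fixed initial value. It reads $t$, $\eta(t)$, $\bar y_d(t)$ and $y_d^{(n)}(t)$. It may be nonlinear and time-varying, and its right-continuous state may jump. We require unique closed-loop solutions on $[0,\infty)$. We also require that $(\eta(t),z(t))$ depend continuously on $f$ in the uniform norm, for each fixed $t$, $\eta(0)$ and $y_d$.

*Definition 1:* A controller has *gain $K$ and accuracy $\varepsilon$* on a class if there is $T_s<\infty$ such that the following hold for $\eta(0)=0$ and $T_s\le t'\le t$. Every plant and reference give $\|\xi(t)\|\le\varepsilon$. Any two plants run with the same reference give

$$
\begin{aligned}
\|\Delta z(t)\|&\le e^{K(t-t')}\max\Big\{\|\Delta z(t')\|,\ \sup_{[t',t]}\|\Delta\eta\|\Big\},\\
|\Delta u(t)|&\le K\max\{\|\Delta z(t)\|,\|\Delta\eta(t)\|\}.
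\end{aligned}\tag{2}
$$

The property is *global* if it holds for all initial plant states with one $T_s$.

The objective is to find $E_{\mathcal N}(K,N)$ and $E_{\mathcal A}(K,N)$, the infima of the accuracies attainable with gain $K$ and order $N$.

*Remark 1:* Condition (2) holds if $\dot z$ and $u$ are $K$-Lipschitz functions of $(\eta,z)$. It also admits scheduled sampling, scheduled nonexpansive jumps, and monotone leakage such as $-\gamma z_i^{3/5}$. Adaptive weights and filter states count toward $N$, while known functions of time are free. The design in [1] has finite gain on bounded sets once the fractional powers in its filter and predictor are smoothed at zero. Relay feedback and discontinuously quantized memory are excluded. The lower bounds below hold for any norm on $z$, so rescaling the weights does not evade them.

### B. Lemmas

Let $Q=[-1,1]^L$, and let $\mathbb P$ denote the uniform distribution of $b\in Q$.

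**Lemma 1** ([7]; [8, Theorem 3.1 and Proposition 3.2]). *Let $1\le k<L$ and $\omega>0$. Let $\mathcal I$ be an $\mathbb R^k$-valued function of closed convex subsets of $Q$, continuous with respect to the volume of the symmetric difference. Then $Q$ has a finite partition, up to a null set, into closed convex sets with equal values of $\mathcal I$. Each part of positive volume lies within Euclidean distance $\omega$ of a $k$-dimensional affine subspace.*

The next lemma is a variant of the waist inequalities in [7], [8]. It applies to every subset of one finite set, at several scales at once.

**Lemma 2.** *Let $S:Q\to\mathbb R^\nu$ be continuous, with $\nu+1<L$, and let $0<\epsilon_*\le1$. There is a nonempty finite set $\mathcal Y\subset Q$ on which $S$ is constant, such that*

$$
\frac{|\mathcal E|}{|\mathcal Y|}\le\Big(\frac{21}{\epsilon}\Big)^{\nu+1}\mathbb P\{\operatorname{dist}(b,\mathcal E)\le\epsilon\}\tag{3}
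$$

*for all $\mathcal E\subset\mathcal Y$ and $\epsilon\in[\epsilon_*,1]$.*

*Proof:* Let $y_P$ be the centroid of $P$. Apply Lemma 1 with $k=\nu+1$, $\omega=\epsilon_*/4$ and $\mathcal I(P)=\operatorname{vol}(P)\,(1,S(y_P))$, extended by zero to null sets. The parts have equal volumes, and $S$ is constant on the set $\mathcal Y$ of their centroids.

Fix a part $P$. The points of its affine subspace within $\epsilon/4$ of $P$ form a set of diameter at most $5/2$. By volume comparison, this set has an $\epsilon/4$-net of at most $(21/\epsilon)^k$ points. Hence $P$ splits into at most that many pieces of diameter at most $\epsilon$. Let $\pi_i$ be their relative volumes.

The function $H(x)=\operatorname{vol}(P\cap(x+\epsilon Q))/\operatorname{vol}(P)$ is log-concave by the Brunn–Minkowski inequality, and $H\ge\pi_i$ on piece $i$. Jensen's inequality gives

$$
\ln H(y_P)\ge\sum_i\pi_i\ln\pi_i\ge-k\ln(21/\epsilon).
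$$

Summing $H(y_P)/|\mathcal Y|$ over the parts with $y_P\in\mathcal E$ proves (3). ∎

Now fix integers $M,R\ge1$ and $0<\delta\le1$, and put $B=[-1,1]^M$. Write $b=(b^w)$, with one vector $b^w\in B$ for each binary word $w$ of length $|w|\le R$. Thus $L=M(2^{R+1}-1)$. A word $\gamma$ of length $R$ is a *leaf*, and $\gamma|l$ is its prefix of length $l$. Define

$$
x^\gamma(b)=\sum_{l=0}^R\sigma_l\,b^{\gamma|l},\qquad \sigma_0=1,\qquad\sigma_l=\delta\,2^{-l(l+1)}\quad(1\le l\le R),
$$

and set $\rho=\delta\,2^{-2^{R+3}}$ and $c_0=e^{-7}$.

The next lemma says that a small continuous memory must confuse two signals that agree very closely and then separate abruptly.

**Lemma 3.** *There is an absolute constant $C_1$ with the following property. If $\nu\ge1$, $M\ge C_1\nu\ln(2/\delta)$ and $S:Q\to\mathbb R^\nu$ is continuous, then there are $b,b'$ with $S(b)=S(b')$, a leaf $\gamma$ and an index $j$ such that*

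$$
|x_i^\gamma(b)-x_i^\gamma(b')|\le\rho\quad(i<j),\qquad |x_j^\gamma(b)-x_j^\gamma(b')|\ge c_0.\tag{4}
$$

*Proof:* Suppose not. Put $\sigma_{R+1}=a_{R+1}=\rho/2$, and for $l=R,\dots,0$ put

$$
\epsilon_l=2^{-l-3}\sigma_{l+1},\qquad a_l'=a_{l+1}+2\epsilon_l,\qquad a_l=\sigma_l+a_l'+2\epsilon_l.
$$

Since $\sigma_{l+1}\le2^{-l-2}\sigma_l$, downward induction gives

$$
a_l\le(1+2^{-l})\sigma_l,\qquad a_l'\le(1+2^{-l})\sigma_{l+1}.\tag{5}
$$

Take $\mathcal Y$ from Lemma 2 with $\epsilon_*=\epsilon_R$. Its dimension condition holds when $C_1\ge3$.

*Step 1: Each leaf sees a set of small volume.* Let $G_\gamma=x^\gamma(\mathcal Y)+(\rho/2)B$. Since (4) fails, two points of $G_\gamma$ that agree in their first $j-1$ coordinates differ by at most $c_0+\rho\le2c_0$ in coordinate $j$. Applying Fubini's theorem to the successive coordinate projections gives $\operatorname{vol}(G_\gamma)\le(2c_0)^M$.

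*Step 2: The local density rises at some level.* Define

$$
V_\gamma(x,a)=\operatorname{vol}(G_\gamma\cap(x+aB)),\qquad x^{\gamma,l}(b)=\sum_{i<l}\sigma_ib^{\gamma|i}.
$$

For $y\in\mathcal Y$, the cubes $x^{\gamma,l}(y)+a_lB$, $0\le l\le R+1$, are nested. The last lies in $G_\gamma$ and has volume $\rho^M$. Therefore the ratios

$$
U_l^\gamma(y)=\Big(\frac{\sigma_l}{a_l'}\Big)^M\frac{V_\gamma(x^{\gamma,l+1}(y),a_{l+1})}{V_\gamma(x^{\gamma,l}(y),a_l)}
$$

are positive. By telescoping, (5) and Step 1,

$$
\prod_{l=0}^RU_l^\gamma(y)\ge\Big(\frac{2e^{-2}}\rho\Big)^M\frac{\rho^M}{(2c_0)^M}=e^{5M}.
$$

Let $\beta_l=2^{-l/2}$ for $l<R$, and let $\beta_R=1$. Since $\sum_l\beta_l<5$, the sets

$$
\mathcal E_l=\Big\{y\in\mathcal Y:\ 2^{-R}\sum_\gamma\ln U_l^\gamma(y)\ge\beta_lM\Big\},\qquad0\le l\le R,
$$

cover $\mathcal Y$.

*Step 3: Such a rise is unlikely.* For $b\in Q$, with the convention $0/0=0$, put

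$$
Z_l^\gamma(b)=\Big(\frac{\sigma_l}{a_l'}\Big)^M\frac{V_\gamma(x^{\gamma,l+1}(b),a_l')}{V_\gamma(x^{\gamma,l}(b),\sigma_l+a_l')},\qquad Z_l=\prod_\gamma(Z_l^\gamma)^{2^{l-R}}.
$$

Condition on all $b^w$ with $|w|<l$. Then $Z_l^\gamma$ depends only on $b^{\gamma|l}$. Its mean is at most $1$, because Fubini's theorem gives

$$
\int_{x+\sigma B}V_\gamma(x',a)\,dx'\le(2a)^MV_\gamma(x,\sigma+a).
$$

Group the factors of $Z_l$ by the prefix $\gamma|l$. Each group is a geometric mean, so it also has conditional mean at most $1$. The groups are conditionally independent. Hence $\mathbb EZ_l\le1$.

If $\|b-y\|\le\epsilon_l$, corresponding partial sums differ by at most $2\epsilon_l$. Inclusion of the cubes then gives $Z_l^\gamma(b)\ge U_l^\gamma(y)$. Markov's inequality yields

$$
\mathbb P\{\operatorname{dist}(b,\mathcal E_l)\le\epsilon_l\}\le\exp(-2^l\beta_lM).\tag{6}
$$

*Step 4: Summation.* We have $\ln(21/\epsilon_l)=\ln(1/\delta)+O(1+l^2)$ for $l<R$, and $\ln(21/\epsilon_R)=\ln(1/\delta)+O(2^R)$. Thus $\ln(21/\epsilon_l)\le C'2^l\beta_l\ln(2/\delta)$ for an absolute constant $C'$. With $C_1=2C'+3$, (3) and (6) give

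$$
1\le\sum_{l=0}^R\frac{|\mathcal E_l|}{|\mathcal Y|}\le\sum_{l\ge0}\exp(-2\cdot2^{l/2})<1,
$$

a contradiction. ∎

**Lemma 4.** *Let two runs satisfy (2) with $K\ge1$ and have the same state at $t_0\ge T_s$. Suppose their disturbance values differ by at most $\rho'$ on $[t_0,t_1]$, where $t_1\le t_0+T$. Then $K\|\Delta z(t_1)\|\le2^{4KT}\rho'$.*

*Proof:* Let $W(t)$ be the supremum of $\|(\Delta\eta,\Delta z)\|$ over $[t_0,t]$. For $\tau\le1/(4K)$, (1) and (2) give

$$
W(t+\tau)\le\tfrac43\Big[W(t)+\tfrac14W(t+\tau)+\frac{\rho'}{4K}\Big].
$$

Thus $W(t+\tau)\le2W(t)+\rho'/(2K)$. Iterate at most $\lceil4KT\rceil$ times from $W(t_0)=0$. ∎

## III. Main Results

### A. Three global finite-time control laws

All three laws begin with standard backstepping on $[0,T]$. Set $\zeta_0=0$, $\zeta_1=\eta_1$ and $\zeta_{i+1}=\dot\zeta_i+\zeta_{i-1}+\zeta_i^3$ for $i<n$. This is a triangular polynomial change of coordinates. Choose the polynomial feedback for which $\dot\zeta_n=-\zeta_{n-1}-\zeta_n^3+f$. Then $V=\sum_i\zeta_i^2$ satisfies $\dot V\le-2V^2/n+2\sqrt V$, so $\|\eta(T)\|\le C$ for every initial state.

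For $t\ge T$, let $c_i=\binom{n-1}{i-1}$ and use

$$
s=\sum_{i=1}^nc_i\xi_i,\qquad u=y_d^{(n)}-\sum_{i<n}c_i\xi_{i+1}+v,\qquad\text{so that}\quad\dot s=f+v.\tag{7}
$$

The vector $\xi'=(\xi_1,\dots,\xi_{n-1})$ obeys a Hurwitz linear system driven by $s$. Hence, if $|s|\le\epsilon$ after a uniformly bounded transient, then $\|\xi\|\le C\epsilon$ after a common finite time. Also $|\Delta u|\le2^{n-1}\|\Delta\eta\|+|\Delta v|$.

**Law 1 (proportional feedback).** Take $v=-2^{-n}Ks$. For $K\ge2^n$, this law has gain $K$ and accuracy $C/K$ on $\mathcal N$.

**Law 2 (Fourier feedforward).** Let $\chi$ be smooth, equal to $1$ on $[-1,1]^n$ and supported in $(-\pi,\pi)^n$. On the latter cube, expand

$$
\chi f=\sum_{\alpha\in\mathbb Z^n}f_\alpha(t)e^{\mathrm i\alpha\cdot\eta},\qquad|f_\alpha|\le C\langle\alpha\rangle^{-r},\qquad\langle\alpha\rangle=1+\|\alpha\|.
$$

Let $\mathcal J_m$ be convolution with the Jackson kernel of period $T$ and degree at most $m$. It preserves constants and satisfies $|G-\mathcal J_mG|\le C\operatorname{Lip}(G)/m$ for every $T$-periodic Lipschitz $G$ [12, Ch. 7]. For an integer $m\ge1$, use the truncation of hyperbolic-cross type

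$$
\hat f=\sum_{m_\alpha\ge1}(\mathcal J_{m_\alpha}f_\alpha)(t)\,e^{\mathrm i\alpha\cdot\eta},\qquad m_\alpha=\lfloor m\langle\alpha\rangle^{-n-1/2}\rfloor.\tag{8}
$$

It is linear in at most $Cm$ real weights. Each weight has the form $\theta_l=\int f\psi_l$ over $[-\pi,\pi]^n\times[0,T]$, with $\psi_l$ known and smooth.

The weights are learned before $T_s$, as follows.

1. Divide the integration domain into boxes $X\times I$ with sides at most $\omega$. Assign distinct, nonadjacent periods to the boxes.
2. Choose a smooth training trajectory. On the assigned copy of $I$, let it be the polynomial of degree less than $n$ whose first $n$ derivatives, of orders $0,\dots,n-1$, start at the centre of $X$.
3. Track it through (7) with a large proportional gain. After an initial wait, $\eta$ is within $C\omega$ of $X$ throughout each visit.
4. During each visit, the increment of $\eta_n$ minus $\int u$ equals $\int f(\eta(t),t)\,dt$. Accumulate this quantity in register $l$, multiplied by $\operatorname{vol}(X)$ and by the value of $\psi_l$ at the centre of the box.

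No further states are needed. Since $f$ is uniformly bounded and Lipschitz in $\eta$, the sums tend to $\theta_l$ as $\omega\to0$, uniformly on $\mathcal N$. Fix $\omega$ so that the learned function $\tilde f$ satisfies $|\tilde f-\hat f|\le1/m$. Then freeze the registers and apply

$$
v=-k_0s-\tilde f(\bar y_d(t),t),\tag{9}
$$

where $k_0=k_0(n)\ge1$ is chosen below. Storing a fixed large multiple of the weights makes their readout $1$-Lipschitz. Law 2 therefore has gain $K_0=2^{n-1}(1+k_0)+1$, independently of $m$.

**Law 3 (packed repetitive control).** This law is for the class $\mathcal A$, where $f=d(t)$. Put

$$
m=\Big\lfloor\frac{N-3}7\Big\rfloor,\quad\lambda=m+1,\quad\Lambda=8(2^n+1)m^2,\quad J=\Big\lfloor\frac{KT}{2\ln\Lambda}\Big\rfloor,
$$

and suppose $m,J\ge1$. Divide time into blocks $[t_k,t_{k+1})$, where $t_k=T+k\tau$ and $\tau=T/(2J)$. Divide each block into $m$ cells of length $h=\tau/m$. Define $D_k\in\mathbb R^m$ by $D_{k,i}=\int_{t_k}^{t_k+ih}d$.

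Given a prediction $Y_k\in\mathbb R^m$ and a correction $\mu_k\in\mathbb R$, take $v$ constant on each cell, with $\int_{t_k}^{t_k+ih}v=\mu_k-Y_{k,i}$ for $1\le i\le m$. Then

$$
s(t_k+ih)=s(t_k)+\mu_k+D_{k,i}-Y_{k,i},\tag{10}
$$

so the samples of $s$ reveal $D_k$ at the end of block $k$. Let $j_k=\lfloor k/2\rfloor\bmod J$. Starting from zero values for $k=0,1$, update

$$
\begin{aligned}
\Theta_{k+2}&=\begin{cases}D_k,&j_k=0,\\ \Theta_k+\lambda^{-j_k}D_k,&j_k>0,\end{cases}\\
Y_{k+2}&=\begin{cases}\lambda(Y_k-D_k),&j_k<J-1,\\ \Theta_{k+2},&j_k=J-1,\end{cases}\\
\mu_{k+2}&=-s(t_{k+1})-\mu_{k+1}.
\end{aligned}\tag{11}
$$

*Remark 2:* Each coordinate of $\Theta$ packs $J$ real values into one number. During the next period the plant reveals the leading value exactly. Subtracting it and multiplying by $\lambda$ exposes the next value. The step of two in (11) leaves one block for amplification at rate at most $K$.

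### B. Accuracy analysis

**Theorem 1.** *Under Assumptions 1 and 2, for all $K\ge K_0$ and $N\ge2$,*

$$
E_{\mathcal N}(K,N)\asymp\frac1{K+N}.
$$

*The upper bound holds globally.*

*Proof:* *Upper bound.* Apply the Jackson estimate to a primitive of $f_\alpha$ minus its mean. This shows that $f_\alpha-\mathcal J_{m_\alpha}f_\alpha$ has a primitive bounded by $C\langle\alpha\rangle^{-r}/m_\alpha$.

Let $g(t)=(f-\tilde f)(\bar y_d(t),t)$, and let $I$ be an interval of length at most $1$. Integration by parts bounds the contribution of a retained mode to $\int_Ig$ by $C\langle\alpha\rangle^{1-r}/m_\alpha$. An omitted mode has $\langle\alpha\rangle^{n+1/2}>m$ and contributes at most $C\langle\alpha\rangle^{-r}$. Since $r\ge2n+2$,

$$
\Big|\int_Ig\Big|\le\frac1m+\frac Cm\sum_\alpha\langle\alpha\rangle^{n+3/2-r}\le\frac Cm.
$$

Let $\dot{\tilde g}=-k_0\tilde g+g$, with $\tilde g=0$ at the end of training. The second mean value theorem, applied on unit intervals, gives $|\tilde g|\le C/m$. The variable $\tilde s=s-\tilde g$ satisfies

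$$
\dot{\tilde s}=-k_0\tilde s+f(\eta,t)-f(\bar y_d,t).
$$

The last difference is bounded by $n\|\xi\|\le C(\|\xi'\|+|\tilde s|+|\tilde g|)$. Let $V$ be $\tilde s^2$ plus a quadratic Lyapunov function for $\xi'$. For a sufficiently large $k_0(n)$, Young's inequality gives $\dot V\le-cV+C/m^2$. Law 2 thus has accuracy $C/m$.

Taking $m\asymp N$ gives accuracy $C/N$, with bounded $N$ covered by Law 1. The better of the two laws has accuracy $C/(K+N)$.

*Lower bound.* Consider a controller of order $N$, gain $K$ and accuracy $\varepsilon$. Put $\nu=N+n$ and $\delta=1$. Let $R$ be the least integer with $2^R\ge KT+2$, and let

$$
M=\big\lceil\max\{C_1\nu\ln(2/\delta),\,4KT/3\}\big\rceil,\qquad h=\frac T{3M}\le\frac1{4K}.
$$

Choose $L_0=L_0(n,T)>0$ so that an admissible reference can move from rest at $0$ to rest at any point of $[0,L_0]$ in time $T/3$.

Start with $I_\emptyset=[0,L_0]$. At level $l\ge1$, split each interval of level $l-1$ by removing a central open gap of length $L_04^{-l}$. The intervals $I_w$ of level $l$ have length at least $L_02^{-l-1}$ and separation at least $L_04^{-l}$. Hence there are smooth cutoffs $\varphi_w$, equal to $1$ on $I_w$, with disjoint supports within each level and derivatives of orders $0,\dots,r$ bounded by $C4^{rl}$.

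Fix a smooth $\phi$ supported in $(0,1)$, with $0\le\phi\le1$ and $\int\phi=1/2$. Let the scalar periodic signal $p$ vanish on $[0,T/3]$, rise linearly to $M$ at $2T/3$, and return linearly to $0$ at $T$. Any further components of $p$ are zero. Define

$$
F_b(\eta,p)=\kappa\sum_{j=1}^M\phi(p-j+1)\sum_{|w|\le R}\sigma_{|w|}\,b_j^w\,\varphi_w(\eta_1).\tag{12}
$$

Since $\sum_l\sigma_l4^{rl}\le C$, a constant $\kappa>0$ independent of $K,N,\delta$ places all these plants in $\mathcal N$.

Fix a multiple $t_0\ge T_s$ of $T$. Let $S(b)=(\eta(t_0),z(t_0))$ under the zero reference. This map is continuous, so Lemma 3 supplies $b,b',\gamma,j$. Now use a reference that vanishes until $t_0$, reaches the midpoint of $I_\gamma$ at $t_0+T/3$, and stays there. By causality, the runs for $b$ and $b'$ still have the same state at $t_0$.

If $\varepsilon>L_02^{-R-2}$, then $\varepsilon\ge c/K$ and we are done. Otherwise both runs keep $\eta_1\in I_\gamma$ during the middle third of this period. On its $i$th cell of length $h$, the two disturbances are the same bump multiplied by $\kappa x_i^\gamma(b)$ and $\kappa x_i^\gamma(b')$. During the first third both vanish.

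By (4), the disturbances differ by at most $\kappa\rho$ until cell $j$ begins. At that time Lemma 4 gives

$$
K\|\Delta z\|\le\kappa\rho\,2^{4KT}\le2^{-16}\kappa.
$$

Throughout cell $j$ we have $\|\Delta\eta\|\le2\varepsilon$, so (2) gives

$$
|\Delta u|\le\tfrac43(2^{-16}\kappa+2K\varepsilon)\le\tfrac14\kappa c_0+3K\varepsilon.
$$

Integrating the equation for $\Delta\eta_n$ over this cell yields

$$
\tfrac12\kappa c_0h\le4\varepsilon+h\big(\tfrac14\kappa c_0+3K\varepsilon\big).
$$

Therefore

$$
\varepsilon\ge c/(K+M).\tag{13}
$$

Since $M\le C(K+N)$, the theorem follows. ∎

**Theorem 2.** *Under Assumptions 1 and 2, for all $K\ge K_0$ and $N\ge2$,*

$$
E_{\mathcal A}(K,N)\asymp\frac1{N+KN/\ln N}.
$$

*The upper bound holds globally.*

*Proof:* *Upper bound.* Theorem 1 already gives accuracy $C/N$. It also gives the full claim if $N<10$, or if $J=0$, since then $K\le C\ln N$. It remains to show that Law 3 has accuracy $C\ln N/(KN)$, order at most $N$, and gain $K$.

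Since $D_{k+2J}=D_k$, induction in (11) gives, for $k\ge2J$,

$$
Y_k=\sum_{l=0}^{J-1-j_k}\lambda^{-l}D_{k+2l},\qquad\|Y_k-D_k\|\le\frac\tau{\lambda-1}=h.
$$

By (10) and (11), $s(t_{k+1})+\mu_{k+1}=D_{k,m}-Y_{k,m}$ for $k\ge1$. Hence $|s|\le2h$ at every cell boundary from $t_{2J+2}$ onward. Within a cell, $v$ is constant and $|d|\le1$, so $s$ differs from its linear interpolant by at most $h$. Thus

$$
|s(t)|\le3h\le\frac{6\ln\Lambda}{Km},\qquad t\ge t_{2J+2}.\tag{14}
$$

This gives the required accuracy.

To realize the law, let $o_k\in\mathbb R^m$ list the cell values of $2v/K$ in block $k$, and put

$$
X_k=(Y_k,\Theta_k,\mu_k,Y_{k+1},\Theta_{k+1},\mu_{k+1},o_{k+1})\in\mathbb R^{5m+2}.
$$

During block $k$, use three banks of states:

- $z^{(1)}\in\mathbb R^{m+1}$ collects the samples $2^{1-n}s(t_k+ih)$, $0\le i\le m$.
- $z^{(2)}\in\mathbb R^m$ holds $o_k$, and $v=(K/2)z_i^{(2)}$ in cell $i$.
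- $z^{(3)}\in\mathbb R^{5m+2}$ obeys $\dot z^{(3)}=(\tau^{-1}\ln\Lambda)z^{(3)}$, growing from $X_k/\Lambda$ to $X_k$.

The order is $7m+3\le N$, and $K\tau\ge\ln\Lambda\ge1$.

By (10) and (11), $X_{k+1}$ is a linear function of $X_k$ and the completed bank $z^{(1)}$. Its components $Y,\Theta,\mu$ have operator norm at most $(2^n+1)\lambda$. Each entry of $o_{k+2}$ is $2/(Kh)$ times a difference of two such entries. Its norm is therefore at most $4(2^n+1)\lambda m/(K\tau)\le\Lambda$.

At $t_{k+1}$, copy $o_{k+1}$ into $z^{(2)}$ and reset $z^{(3)}$ to $X_{k+1}/\Lambda$. These jumps and all sampling operations are nonexpansive in $(\eta,z)$. The flow has growth rate at most $K$, and $u$ has Lipschitz constant at most $2^{n-1}+K/2\le K$. Hence (2) holds.

*Lower bound.* Let $\nu=N+n$, $\tau=\min\{T,(\ln N)/(2K)\}$ and $h=\tau/(\nu+1)$. For $a\in\mathbb R^{\nu+1}$ with $\|a\|=1$, define

$$
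d_a(t)=\sum_{j=1}^{\nu+1}a_j\,\phi(t/h-j+1)
$$

on $[0,T]$, and extend it periodically. Take $y_d=0$ and a multiple $t_0\ge T_s$ of $T$. By the Borsuk–Ulam theorem, some pair $d_a,d_{-a}$ produces the same closed-loop state at $t_0$.

On $[t_0,t_0+\tau]$, (2) gives $|\Delta u|\le2K\varepsilon e^{K\tau}$. Integrating over a cell with $|a_j|=1$ yields $h\le4\varepsilon+2hK\varepsilon e^{K\tau}$. Hence

$$
\frac1\varepsilon\le\frac{4(\nu+1)}\tau+2K\sqrt N\le C\Big(N+\frac{KN}{\ln N}\Big).\qquad∎
$$

**Corollary 1.** *Let $K\ge K_0$ and $N\ge2$.*

*i) If $q\ge2$ and $\mathcal N$ is restricted to $\|p(t)\|\le1$, every attainable accuracy satisfies $\varepsilon\ge c/(K+N\ln N)$.*

*ii) If Definition 1 is required on $\mathcal A$ with any continuous signal of magnitude at most $\delta\in(0,1]$ added to $F$, then $\varepsilon\ge c/(K+N\ln(2/\delta))$.*

*iii) If the disturbance is $F(\eta_1,p(t))$ and enters the first equation of (1) instead of the last, the lower bounds of Theorems 1 and 2 hold for the output error alone.*

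*Proof:* i) Repeat the lower bound of Theorem 1 with $\delta=M^{-r}$. An integer $M\asymp K+N\ln N$ satisfies both $M\ge C_1\nu\ln(2M^r)$ and $M\ge4KT/3$. In (12), use the parameters

$$
p_1=\sum_jb_j^\emptyset\phi(p-j+1),\qquad p_2=p/M.
$$

Write the root term as $\kappa\chi_1(p_1)$, where $\chi_1$ is smooth, compactly supported and equal to the identity on $[-1,1]$. In the other terms replace $p$ by $Mp_2$. The factor $\delta$ absorbs the resulting derivatives, so (13) applies.

ii) Repeat the same argument with the given $\delta$, using only the root term of (12) as the periodic disturbance. Keep the added signal zero until $t_0+T/3$. On the $i$th subsequent cell, $1\le i\le M$, let it be the bump with amplitude $\kappa(x_i^\gamma(b)-b_i^\emptyset)$, and likewise for $b'$. For $\kappa\le1$ its magnitude is at most $\delta$. The total disturbances are then those used to derive (13).

iii) For $n\ge2$, regard $\eta_2$ as the input of a first-order plant and $(\eta_2,\dots,\eta_n,z)$ as the controller state. On a fixed interval, let $W$ be the larger of $\sup|\Delta\eta_1|$ and the running supremum of the difference of these states. Then $W(t+\tau)\le e^{K\tau}[W(t)+K\tau W(t+\tau)]$. Iterating and letting $\tau\to0$ gives (2) with gain $2K$. Apply the first-order lower bounds with order $N+n-1$, retaining $L_0(n,T)$. ∎

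*Remark 3:* By ii), when $N$ is large, any controller attaining the order in Theorem 2 keeps that order only against perturbations of size $\delta\le2\exp(-cK/\ln N)$. Exponential sensitivity is therefore unavoidable. Theorem 1 exploits it: small unknown variations of $F$ between set points act as such a perturbation, although the plant is exactly periodic.

## IV. Illustrative Example

The following values are computed from the formulas, without simulation. Take $J=3$ and $\lambda=10$. Suppose that one coordinate of $D_k/\tau$ takes the values $0.3,-0.7,0.5$ on the even blocks. In units of $\tau$, Law 3 stores the single number $0.235$. Its predictions in the next period are

$$
0.235,\qquad10(0.235-0.3)=-0.65,\qquad10(-0.65+0.7)=0.5.
$$

For a larger case, take $n=1$, $T=\pi$, $K=1000$ and $N=7003$. Then $m=1000$ and $J=92$, so Law 3 predicts $184{,}000$ disturbance integrals per period. By (14), its error is below $5.2\times10^{-5}$. Proportional feedback with the same gain has worst-case error $10^{-3}$. However, a stored error is amplified by $\lambda^{J-1}>10^{273}$. Law 3 establishes the limit and is not proposed for implementation.

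## V. Conclusion

For integrator chains with bounded matched uncertainty, the optimal finite-time accuracy has been determined jointly in the incremental gain and the controller order. The two resources add for nonlinearly periodic disturbances. For additive ones they multiply, up to a logarithm. The lower bounds apply to every larger plant class, including that of [1], for controllers satisfying Definition 1. Matching upper bounds for unmatched systems remain open. So does the sharp order on $\mathcal N$ when $p$ has a known bound or the reference is known in advance.

## References

[1] X. Wang, Z. Li, and Z. He, "Globally composite-learning-based intelligent fast finite-time control for uncertain strict-feedback systems with nonlinearly periodic disturbances," arXiv:2304.07497, 2023.

[2] S. Liuzzo, R. Marino, and P. Tomei, "Adaptive learning control of nonlinear systems by output error feedback," *IEEE Trans. Autom. Control*, vol. 52, no. 7, pp. 1232–1248, 2007.

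[3] C. M. Verrelli and P. Tomei, "Adaptive learning control for nonlinear systems: A single learning estimation scheme is enough," *Automatica*, vol. 149, art. 110833, 2023.

[4] W. Chen, "Adaptive backstepping dynamic surface control for systems with periodic disturbances using neural networks," *IET Control Theory Appl.*, vol. 3, no. 10, pp. 1383–1394, 2009.

[5] D. Astolfi, L. Praly, and L. Marconi, "Nonlinear robust periodic output regulation of minimum phase systems," arXiv:2109.06504, 2021.

[6] M. Bin, D. Astolfi, and L. Marconi, "About robustness of control systems embedding an internal model," arXiv:2010.08794, 2020.

[7] M. Gromov, "Isoperimetry of waists and concentration of maps," *Geom. Funct. Anal.*, vol. 13, pp. 178–215, 2003.

[8] B. Klartag, "Convex geometry and waist inequalities," *Geom. Funct. Anal.*, vol. 27, pp. 130–164, 2017. Statement numbers refer to arXiv:1608.04121.

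[9] R. A. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.*, vol. 63, pp. 469–478, 1989.

[10] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback—I: No bandwidth constraint," *IEEE Trans. Inf. Theory*, vol. 12, no. 2, pp. 172–182, 1966.

[11] S. Devasia, D. Chen, and B. Paden, "Nonlinear inversion-based output tracking," *IEEE Trans. Autom. Control*, vol. 41, no. 7, pp. 930–942, 1996.

[12] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Berlin: Springer, 1993.
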